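# Random Sequence Scans in Component-Wise Markov Chain Monte Carlo: How Random Must the Order Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random sequence scan updates each of $d$ components once per sweep, in an order drawn afresh from a given list. We ask how rich the list must be for the sampler to keep pace with the random scan on every target. Speed is measured by the $L^2$ operator-norm gap at equal numbers of updates. The updates are assumed reversible and positive, as Gibbs and independence Metropolis–Hastings updates are. A single order can lose a factor of order $d^2$. We prove that, among distributions of orders that place any $k$ components uniformly, the worst possible loss is $d^{2^{-\Theta(k)}}$, up to a factor $O(k^2)$. Thus the degree of uniformity needed to guarantee a bounded loss is of exact order $\log\log d$. For a list drawn at random, and the worst target for that list, the critical length is $d^{\Theta(\log\log d)}$. In particular, polynomially many random orders lose a power of $d$. The lower bounds come from Gaussian block Gibbs samplers. For arbitrary lists we prove only that a length of order $d$ is necessary.

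## 1. Introduction

Suppose a distribution $\varpi$ on a product $\mathsf X_1\times\cdots\times\mathsf X_d$ is to be simulated one component at a time. For each $i$ we have a kernel $P_i$ that preserves $\varpi$ and alters only the $i$th component. Fix a list of orders $\sigma_1,\dots,\sigma_p$ and probabilities $r_1,\dots,r_p$. An iteration of the *random sequence scan* has two steps:

1. Select $\sigma=\sigma_a$ with probability $r_a$, independently of the past.
2. Apply the updates $P_{\sigma(1)},\dots,P_{\sigma(d)}$ in turn.

Johnson, Jones and Neath (2013) formulated this sampler for an arbitrary $p\le d!$ and showed that it inherits uniform ergodicity from composition. Their qualitative theory does not say how long the list should be. We study that choice, using as a benchmark the *random scan*, which picks a component uniformly at every update.

The comparison is made through the gap
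$$\gamma(P)=1-\|P\|,$$
where the operator norm is taken on $L^2_0(\varpi)$, the square-integrable functions of mean zero. Autocorrelations at lag $n$ are at most $(1-\gamma(P))^n$, so the gap controls both convergence and the variance of Monte Carlo averages.

The case $p=1$ has a substantial literature. Roberts and Rosenthal (2015) and He et al. (2016) gave examples in which the scan matters polynomially. Chlebicka, Łatuszyński and Miasojedow (2025) proved that positivity of the gap of a Gibbs sampler does not depend on the scan. Gaitonde and Mossel (2024) showed that a fixed order loses at most a factor of order $d^2$, and that this is sharp. Kwon, Jones and Qin (2026) and Kwon (2026) treat more general updates. For coordinate descent, Sun and Ye (2021) found the same factor $d^2$. Fully random permutations are studied in that setting by Oswald and Zhou (2017) and in the preprint *Tight complexity of randomly permuted coordinate descent* (2026). We claim no novelty for the fully random case. Our subject is the range between one order and all orders, and a small example shows that the difficulty extends well beyond $p=1$.

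**Example 1.** Let $d$ be even and take any $p$ orders. Let $\epsilon_a\in\mathbb R^d$ equal $1$ on the components in the first half of $\sigma_a$ and $-1$ on the others. Consider the normal target with precision matrix
$$\eta I+\frac{1-\eta}{p}\sum_{a=1}^p\epsilon_a\epsilon_a^T .$$
For small $\eta$, the random scan Gibbs sampler has gap $\eta/d$ per update. The proof of Theorem 3 shows that the random sequence scan has gap at most $40p\eta/d$ per sweep. At equal cost it is slower by a factor of at least $d/(40p)$.

The closest work on using less randomness concerns sequences in which components may repeat. Alev and Rao (2024) select sites by a walk on an expander, building on the derandomized square of Rozenman and Vadhan (2005). Hoza, Pyne and Vadhan (2021) fool permutation branching programs of length $n$ and unbounded width with seeds of length $O(\log n\log\log n)$, for constant error and alphabet size. That seed length corresponds to the count $d^{\log\log d}$ found below. They also show that random generators do badly in their model. Their programs need not act by projections and their outputs are not permutations. Our proofs do not use these results.

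Section 2 sets out the framework. Section 3 gives upper and lower bounds, first in terms of the uniformity of the order and then in terms of the length of the list. Section 4 contains two examples. All proofs appear in the supplement that follows Section 5.

## 2. Component-Wise Updates in Random Order

Assume $d\ge4$ and that $\varpi$ is not a point mass. Each $P_i$ is assumed to be self-adjoint and nonnegative definite on $L^2(\varpi)$. Gibbs updates qualify because they are orthogonal projections. So do independence Metropolis–Hastings updates. Indeed, given the other components, the accepted moves contribute a quadratic form with the nonnegative definite kernel $\min\{w(x),w(y)\}$, where $w$ is the importance weight, and rejections contribute a nonnegative term.

An *order* is a permutation $\sigma$ of $\{1,\dots,d\}$, with $\sigma(t)$ the component updated in position $t$. For a distribution $\mu$ on orders, put
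$$P_{\rm RS}=\frac1d\sum_{i=1}^dP_i,\qquad P_\sigma=P_{\sigma(1)}\cdots P_{\sigma(d)},\qquad P_\mu=\sum_\sigma\mu(\sigma)P_\sigma .$$
One iteration of $P_\mu$ uses as many updates as $d$ iterations of $P_{\rm RS}$. The benchmark is therefore
$$\Gamma=d\,\gamma(P_{\rm RS})=\inf_{f\in L^2_0(\varpi),\ \|f\|=1}\ \sum_{i=1}^d\langle f,(I-P_i)f\rangle .$$
Taking $f$ to depend on one component shows that $\Gamma\le1$. Define the *slowdown* of $\mu$ by
$$R(\mu)=\sup\frac{\Gamma}{\gamma(P_\mu)},$$
where the supremum is over all targets and updates as above with $\Gamma>0$. The worst target is allowed to depend on $\mu$. The Gibbs sampler for independent standard normal components shows that $R(\mu)\ge1$.

Let $\bar\mu$ be obtained by drawing from $\mu$ and reversing the order with probability $1/2$. Then $P_{\bar\mu}=(P_\mu+P_\mu^*)/2$ is reversible, so $\|P_{\bar\mu}\|$ is its exact $L^2$ convergence rate. Every lower bound below holds for $\bar\mu$ as well as for $\mu$. These bounds are therefore not an artifact of using the operator norm for a nonreversible chain.

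Throughout, $c$ and $C$ denote positive absolute constants.

## 3. Convergence Rates Under Sequence Mixing

### 3.1 Orders with Limited Uniformity

Call $\mu$ *$k$-wise uniform* if the positions of any $k$ distinct components are uniformly distributed over the $k$-tuples of distinct positions.

**Theorem 1.** *If $1\le k\le d$ and $\mu$ is $k$-wise uniform, then*
$$R(\mu)\le 10^5\,d^{\,2/(2^{\lceil k/2\rceil}-1)}\le 10^5\,d^{\,2^{2-k/2}} .$$

Two additional degrees of uniformity thus roughly halve the exponent. In the proof, the loss is traced to dependence between the next component and the effect of the updates already made. Dependence of degree $n$ is controlled by the square root of dependence of degree $n+1$.

One might expect a better argument to close this recursion after finitely many steps. The next result rules that out.

**Theorem 2.** *For every $1\le k\le d$ there is a $k$-wise uniform $\mu$, invariant under reversal, such that*
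$$R(\mu)\ge c\,k^{-2}\,d^{\,2^{-12k-5}} .$$
*The bound is attained by a block Gibbs sampler for a normal target.*

**Corollary 1.** *If $k\ge2\log_2\log_2d$, then all $k$-wise uniform distributions have slowdown at most $C$. If $1\le k\le\frac1{13}\log_2\log_2d$, then the largest slowdown among them tends to infinity with $d$.*

### 3.2 Short Lists of Orders

Our first result about the length of the list makes no assumption on its structure.

**Theorem 3.** *If $\mu$ is supported on $p$ orders, then $R(\mu)\ge d/(40p)$. The bound is attained by the Gibbs sampler for a normal target with scalar components.*

Much more is true when the listed orders have little in common. Let $\ell=\lfloor\sqrt d\rfloor$. A *window* of an order is the set of components occupying $2\ell$ cyclically consecutive positions. Call a list *separated* if two windows belonging to different entries of the list never share more than $d^{1/6}/32$ components.

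**Theorem 4.** *Let $\alpha\ge1$ be an integer. If $\mu$ is supported on a separated list of at most $d^\alpha$ orders, then*
$$R(\mu)\ge c\,\alpha^{-2}\,d^{\,2^{-3\alpha-2}},$$
*whatever the selection probabilities. The bound is attained by a block Gibbs sampler for a normal target with blocks of dimension at most $2d^{3\alpha+2}$.*

The target is built from $3\alpha+2$ layers, each of which is moved along by the next. The last layer identifies the order in use and moves almost without loss. That last step adapts the familiar example of projections onto slowly rotating lines; see Recht and Ré (2012) and Gaitonde and Mossel (2024).

Perhaps the most obvious way to obtain a list is to draw it at random once and then keep it. For such lists the bounds combine as follows.

**Theorem 5.** *Let $d$ exceed an absolute constant and let $\alpha$ be an integer with $5\le\alpha\le\log d$. Let $\mu$ give equal weight to $d^\alpha$ independent uniform orders. With probability at least $1-9/d$,*
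$$c\,\alpha^{-2}\,d^{\,2^{-3\alpha-2}}\le R(\mu)\le C\,d^{\,2^{3-\alpha/8}} .$$
*On the same event, the lower bound holds for every distribution supported on the list.*

**Corollary 2.** *In the setting of Theorem 5, with probability tending to one, the slowdown is bounded if $\alpha\ge8\log_2\log_2d$ and tends to infinity if $\alpha\le\frac14\log_2\log_2d$.*

## 4. Examples

### 4.1 Algebraic Lists

Under the $d$ cyclic shifts of one order, each component comes first with probability $1/d$. Keeping only the first update in (S2) below gives $R(\mu)\le2d$, which is better than Theorem 1 for $k\le2$.

Now suppose $d-1$ is a prime power, and identify both positions and components with the projective line over the field with $d-1$ elements. The $d(d-1)(d-2)$ fractional linear maps form a $3$-wise uniform list. Theorem 1 gives $R(\mu)\le Cd^{2/3}$.

For general $k$, uniformity imposes at most $d^{2k}$ linear equations, which include normalization. Hence some $k$-wise uniform $\mu$ is supported on at most $d^{2k}$ orders. For every $\varepsilon>0$, a list of polynomial length therefore achieves slowdown $O(d^\varepsilon)$.

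### 4.2 A Logit-Normal Model with Crossed Effects

Let $u\sim\mathrm N_d(0,\tau^2I)$. Given $u$, let the responses be independent Bernoulli variables with logits $x_a^T\beta+z_a^Tu$, where $z_a\in\{0,1\}^d$ and $\beta,\tau$ are fixed. Suppose each effect enters at most $n$ observations. The target is the law of $u$ given the responses.

Its negative log density has Hessian at least $\lambda I$ with $\lambda=\tau^{-2}$, and the diagonal entries of the Hessian are at most $L=\tau^{-2}+n/4$. For such targets, Ascolani, Lavenant and Zanella (2024) prove an entropy inequality that implies $\Gamma\ge\lambda/L$ for Gibbs updates. By Corollary 1, whenever $\mu$ is $\lceil2\log_2\log_2d\rceil$-wise uniform,
$$\gamma(P_\mu)\ge\frac{c}{1+n\tau^2/4}.$$
This holds for every pattern of crossing and every number of effects.

## 5. Concluding Remarks

Mixing over orders protects against a bad order, but the worst-case protection is acquired slowly. No fixed degree of uniformity, and no polynomial number of randomly drawn orders, gives a comparison with the random scan that is free of dimension. A degree of order $\log\log d$ does give one.

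The results have three limitations. The targets in the lower bounds are tailored to the list, and those of Theorems 2, 4 and 5 have high-dimensional blocks, so the bounds do not describe a list drawn for one fixed target. The constants multiplying $k$ and $\alpha$ in the upper and lower exponents do not match. Finally, we have not determined the length of the shortest list with bounded slowdown. It lies between $cd$ and $d^{C\log\log d}$. Theorem 4 shows that if a list of polynomial length succeeds, some of its orders must have heavily overlapping windows.

## Supplement: Proofs

### S.1 Proof of Theorem 1

Put $K=\lceil k/2\rceil-1$, so that $\mu$ is $(2K+1)$-wise uniform. Write $Q_i=I-P_i$, so that $0\le Q_i\le I$. Assume $\Gamma>0$ and fix a unit vector $f\in L^2_0(\varpi)$.

*Update times.* For $T\in[0,1]^d$, let $\sigma_T$ list the components in increasing order of $T_i$, with ties broken by index. Give $T$ the density $q(T)=d!\,\mu(\sigma_T)$. Then $\sigma_T$ has law $\mu$ and is independent of the order statistics of $T$, which are those of $d$ independent uniform variables. Any $2K+1$ coordinates of $T$ therefore have the same law as when $\mu$ is uniform. That is, they are independent and uniform.

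Apply the operators $P_{\sigma_T(1)},P_{\sigma_T(2)},\dots$ successively to $f$, and let $G_i$ be the vector to which $P_i$ is applied. Set
$$F_t=f-\sum_i\mathbf 1\{T_i<t\}\,Q_iG_i,\qquad \mathcal E=\sum_iE\|Q_i^{1/2}G_i\|^2. \tag{S1}$$
In the absence of ties, $G_i=F_{T_i}$. We have $\|G\|^2-\|P_iG\|^2\ge\|Q_i^{1/2}G\|^2$ for every $G$, and the final vector has mean $P_\mu^*f$. Telescoping, as in Gaitonde and Mossel (2024), gives
$$\mathcal E\le1-\|P_\mu^*f\|^2. \tag{S2}$$
Also $\mathcal E>0$, since otherwise $Q_if=0$ for all $i$.

*Components.* We use a form of the decomposition of Hoeffding (1948). Let $E_j$ denote Lebesgue integration over $T_j$. For a bounded vector-valued function $Z(T)$, a set $J$ and an index $i\notin J$, define
$$Z^J=\prod_{j\in J}(I-E_j)\prod_{j\notin J}E_j\,(qZ),\qquad Z^{J|i}=Z^J+Z^{J\cup\{i\}} .$$
The first is a function of $u=T_J$. The second is a function of $(u,r)=(T_J,T_i)$, obtained by omitting the factor for $i$. If $Z$ is constant and $1\le|J|\le2K+1$, then $Z^J=0$ almost everywhere. All integrals below are Lebesgue integrals over unit cubes.

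For each $i$,
$$\sum_{J\not\ni i,\ |J|\le K}\int\|Z^{J|i}\|^2\le E\|Z\|^2,\qquad \sum_{|J|\le K}\int\|Z^J\|^2\le E\|Z\|^2. \tag{S3}$$
To see this, let $\Phi$ be the sum of the functions appearing in either inequality. Any two of them involve at most $2K+1$ coordinates, so they are orthogonal under $q$, as they are under Lebesgue measure. Hence both $E\|\Phi\|^2$ and $E\langle Z,\Phi\rangle$ equal the left side of that inequality. Cauchy–Schwarz gives (S3).

Put
$$s_i^J=Q_i^{1/2}G_i^{J|i},\qquad \delta_i^J(u,r)=F_r^{J\cup\{i\}}(u,r).$$
Since $G_i=F_{T_i}$, for almost every $(u,r)$ we have
$$G_i^{J|i}(u,r)=F_r^J(u)+\delta_i^J(u,r). \tag{S4}$$
By (S3),
$$\sum_i\ \sum_{J\not\ni i,\ |J|\le K}\int\|s_i^J\|^2\le\mathcal E. \tag{S5}$$
Finally, define
$$D_{n+1}=\sum_{|J|=n}\sum_{i\notin J}\int\|\delta_i^J\|^2,\qquad0\le n\le K .$$

*Step 1: a recursion.* Let $1\le n\le K$ and $|J|=n$. Taking components in (S1) gives, for almost every $u$ and all $t$,
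$$
\begin{aligned}
F_t^J(u)={}&-\sum_{i\notin J}\int_0^tQ_i^{1/2}s_i^J(u,r)\,dr\\
&-\sum_{i\in J}Q_i^{1/2}\Big\{\mathbf 1\{u_i<t\}\,s_i^{J\setminus i}(u)-\int_0^ts_i^{J\setminus i}(u_{J\setminus i},r)\,dr\Big\}.
\end{aligned}
$$
As a function of $t$, the second line has total variation at most
$$b_J(u)=\sum_{i\in J}\Big\{\|s_i^{J\setminus i}(u)\|+\int_0^1\|s_i^{J\setminus i}(u_{J\setminus i},r)\|\,dr\Big\}.$$
For the terms in the first line, (S4) gives
$$-\langle F_r^J,Q_i^{1/2}s_i^J\rangle=-\|s_i^J\|^2+\langle Q_i^{1/2}\delta_i^J,s_i^J\rangle\le\|\delta_i^J\|\,\|s_i^J\| .$$

Let $M_J(u)=\sup_t\|F_t^J(u)\|$. The path $t\mapsto F_t^J(u)$ starts at zero and is absolutely continuous apart from at most $n$ jumps. A jump changes half the squared norm by at most $M_J$ times its size. Consequently
$$\tfrac12M_J^2\le a_J+M_Jb_J,\qquad a_J(u)=\sum_{i\notin J}\int_0^1\|\delta_i^J\|\,\|s_i^J\|\,dr,$$
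and hence $M_J^2\le4a_J+4b_J^2$. Cauchy–Schwarz and (S5) yield
$$\sum_{|J|=n}\int a_J\le\sqrt{D_{n+1}\mathcal E},\qquad\sum_{|J|=n}\int b_J^2\le4n\mathcal E .$$
Also $D_n=\sum_{|J|=n}\sum_{i\in J}\int\|F^J_{u_i}(u)\|^2du\le n\sum_{|J|=n}\int M_J^2$. Therefore
$$D_n\le4n\sqrt{D_{n+1}\mathcal E}+16n^2\mathcal E. \tag{S6}$$

*Step 2: the mean.* Let $m_t=F_t^\emptyset=EF_t$, which lies in $L^2_0(\varpi)$, and put
$$\Lambda=\int_0^1\sum_i\|Q_i^{1/2}m_t\|^2\,dt .$$
By (S4) and (S5),
$$\sqrt\Lambda\le\sqrt{\mathcal E}+\sqrt{D_1}. \tag{S7}$$
Since $m_t=f-\sum_i\int_0^tQ_i^{1/2}s_i^\emptyset(r)\,dr$, differentiating $\|m_t\|^2$ and applying Cauchy–Schwarz gives
$$1-\|m_t\|^2\le2\sqrt{\Lambda\mathcal E}. \tag{S8}$$
The definition of $\Gamma$ gives $\Gamma\int_0^1\|m_t\|^2dt\le\Lambda$. Put $z=\max\{1,\Lambda/\mathcal E\}$. Using (S8) and $\Gamma\le1$, we obtain
$$\Gamma\le\Lambda+2\sqrt{\Lambda\mathcal E}\le3z\mathcal E. \tag{S9}$$

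*Step 3: the top degree.* Choose $x=m_{t_0}$ with $\sum_i\|Q_i^{1/2}x\|^2\le\Lambda$. The integral formula for $m_{t_0}$ gives $|\langle f-x,x\rangle|\le\sqrt{\Lambda\mathcal E}$. Together with (S8), this yields
$$\|f-x\|^2=1-\|x\|^2-2\langle f-x,x\rangle\le4\sqrt{\Lambda\mathcal E}.$$
Each update satisfies
$$\|P_iG_i-x\|^2-\|G_i-x\|^2\le2\langle Q_i^{1/2}x,Q_i^{1/2}G_i\rangle .$$
Summing along the sweep, we find $E\sup_t\|F_t-x\|^2\le6\sqrt{\Lambda\mathcal E}$.

By (S4), $\delta_i^J=(G_i-x)^{J|i}-(F_r-x)^J$ for $|J|\le K$. Two applications of (S3) now give
$$D_{K+1}\le2\sum_iE\|G_i-x\|^2+2d\int_0^1E\|F_r-x\|^2dr\le24\,d\sqrt z\,\mathcal E .$$

*Step 4: conclusion.* Downward induction in (S6) gives
$$D_n\le100\,n^2\,(d\sqrt z)^{2^{n-1-K}}\,\mathcal E,\qquad1\le n\le K+1,$$
because $40n(n+1)+16n^2\le100n^2$. By (S7), $z\le121(d\sqrt z)^{2^{-K}}$, and so
$$z\le121^2\,d^{\,2/(2^{K+1}-1)} .$$
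Combine this with (S2) and (S9), take the infimum over $f$, and use $1-\|P_\mu\|^2\le2\gamma(P_\mu)$. The theorem follows because $6\cdot121^2<10^5$. ∎

### S.2 From Affine Subspaces to Normal Targets

A vector is *normal* to an affine subspace if it is orthogonal to all differences of points of that subspace.

**Lemma 1.** *Let $V_1,\dots,V_d$ be nonempty proper affine subspaces of a finite-dimensional Euclidean space. Suppose that*
$$\sum_j\operatorname{dist}(x,V_j)^2\ge\Delta>0\quad\text{for all }x .$$
*Suppose that for each $\sigma$ in the support of $\mu$ there are points $Y_0=0$ and $Y_t\in V_{\sigma(t)}$, $1\le t\le d$, with $Y_t-Y_{t-1}=a_t+w_t$, where $a_t$ is normal to $V_{\sigma(t)}$ and*
$$\sum_t\|a_t\|^2+\|Y_d\|^2+\Big(\sum_t\|w_t\|\Big)^2\le L,\qquad L>0.$$
*Then there is a nondegenerate normal target, whose $j$th block has dimension $\operatorname{codim}V_j$, for which the Gibbs updates satisfy $\Gamma>0$ and*
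$$\max\{\gamma(P_\mu),\gamma(P_{\bar\mu})\}\le\frac{2L}{\Delta}\,\Gamma .$$

*Proof.* Write $V_j=\{x:U_j^Tx=y_j\}$ with $U_j^TU_j=I$. Put $U=[U_1,\dots,U_d]$, stack the $y_j$ into a vector $y$, and define
$$A=(1-\eta)U^TU+\eta I,\qquad0<\eta<1 .$$
The diagonal blocks of $A$ are identities. Take the target $\mathrm N(0,A^{-1})$.

For the linear functions $h_z(\xi)=z^TA\xi$ we have $\langle h_z,h_{z'}\rangle=z^TAz'$. Moreover, $P_jh_z=h_{z'}$, where $z'$ is obtained by subtracting $(Az)_j$ from the $j$th block of $z$. Thus
$$\sum_j\langle h_z,(I-P_j)h_z\rangle=\|Az\|^2\ge\eta\|h_z\|^2 .$$
Let $p_j$ be the restriction of $P_j$ to linear functions. On the $n$th Wiener chaos, identified with the symmetric $n$-tensors, $P_j$ acts as $p_j^{\otimes n}$ (Janson, 1997, Chapter 4). Since $p_j^{\otimes n}\le p_j\otimes I^{\otimes(n-1)}$, the same lower bound holds on every nonconstant chaos. Hence $\Gamma\ge\eta$, a fact that goes back to Amit (1996).

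Take $h=h_z$ with $z=A^{-1}y$. The projection of $y$ onto $\ker U$ has squared norm $\min_x\|y-U^Tx\|^2\ge\Delta$, and $A=\eta I$ on $\ker U$. Therefore
$$\|h\|^2=y^TA^{-1}y\ge\Delta/\eta\ge\Delta/\Gamma. \tag{S10}$$
Applying the updates to $h$ in the order $\sigma$ gives $P_\sigma^*h=h_{z-s}$, where
$$s_j=y_j-(1-\eta)\,U_j^T\sum_{i\text{ before }j}U_is_i .$$
Thus $\langle h,(I-P_\sigma)h\rangle=y^Ts$, and this is continuous at $\eta=0$.

At $\eta=0$, the partial sums $X_t=\sum_{r\le t}U_{\sigma(r)}s_{\sigma(r)}$ are the successive projections of $X_0=0$ onto $V_{\sigma(1)},V_{\sigma(2)},\dots$. Substituting $y_{\sigma(t)}=s_{\sigma(t)}+U_{\sigma(t)}^TX_{t-1}$ gives
$$y^Ts=\tfrac12\sum_t\|X_t-X_{t-1}\|^2+\tfrac12\|X_d\|^2. \tag{S11}$$

Let $e_t=X_t-Y_t$, and let $\pi_t$ be the orthogonal projection onto the linear space parallel to $V_{\sigma(t)}$. Put $c_t=(I-\pi_t)(e_{t-1}-w_t)$. Then
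$$e_t=\pi_t(e_{t-1}-w_t),\qquad X_t-X_{t-1}=a_t-c_t .$$
Since $\|e_t\|^2+\|c_t\|^2=\|e_{t-1}-w_t\|^2$, induction gives
$$\|e_t\|^2+\sum_{r\le t}\|c_r\|^2\le\Big(\sum_{r\le t}\|w_r\|\Big)^2 .$$
It follows that (S11) is at most $L$.

For small $\eta>0$ we therefore have $\langle h,(I-P_\mu)h\rangle\le2L$. The quadratic form of $P_{\bar\mu}$ is the same, and (S10) completes the proof. ∎

### S.3 Proof of Theorem 3

Let $\epsilon_a(j)=1$ if $j$ occupies one of the first $\lfloor d/2\rfloor$ positions of $\sigma_a$, and let $\epsilon_a(j)=-\lfloor d/2\rfloor/\lceil d/2\rceil$ otherwise. Then $\sum_j\epsilon_a(j)=0$ and $\frac12\le|\epsilon_a(j)|\le1$. In $\mathbb R^p$, set
$$V_j=\Big\{x:\sum_a\epsilon_a(j)x_a=1\Big\}.$$
For every $x$,
$$\sum_j\operatorname{dist}(x,V_j)^2\ge\frac1p\sum_j\Big(1-\sum_a\epsilon_a(j)x_a\Big)^2\ge\frac dp .$$

For the order $\sigma_a$, let $Y_t$ be the $a$th unit vector divided by $\epsilon_a(\sigma_a(t))$, and take all normal parts to be zero. This path moves only twice. We have $\sum_t\|w_t\|\le4$ and $\|Y_d\|\le2$, so Lemma 1 applies with $L=20$. For even $d$, its target is that of Example 1. ∎

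### S.4 Proof of Theorem 4

Put
$$K=3\alpha+2,\qquad S=\ell^{\,2^{1-K}}\ge\tfrac12d^{\,2^{-K}} .$$
We prove the lower bound $cS/K^2$. If $S<5$, independent normal components suffice. Assume henceforth that $S\ge5$, which forces $\ell\ge5^{16}$. Define
$$M_n=S^{\,2^{n-1}-1},\qquad\varepsilon=\frac1{S\ell}.$$
Then
$$M_1=1,\qquad M_{n+1}=SM_n^2,\qquad M_K=\ell^2\varepsilon .$$

Let $\mathcal H_1$ be the space of vectors in $\mathbb R^d$ with zero sum. Let $\mathcal H_{n+1}$ be the Euclidean space of $d$-tuples of elements of $\mathcal H_n$. We work in $\mathcal H=\mathcal H_1\oplus\cdots\oplus\mathcal H_K$, which has dimension at most $2d^K$. Positions are read modulo $d$, and $g(i)=\max\{0,1-|i|/\ell\}$, with $|i|$ the cyclic distance from $i$ to zero.

*Step 1: periodic paths.* Fix an order $\sigma$ in the list. We construct vectors $x_t^n,v_t^n\in\mathcal H_n$ satisfying
$$\|x_t^n\|^2=M_n,\qquad\|v_t^n\|^2\le4M_n/\ell^2. \tag{S12}$$
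Their inner product will not depend on $t$ or $\sigma$, and neither will their norms.

At the first level, put
$$x_t^1(\sigma(t+i))=\kappa_0\{g(i)-\ell/d\},\qquad v_t^1=x_t^1-x_{t-1}^1,$$
where $\kappa_0>0$ makes $\|x_t^1\|=1$. We have $\sum_ig(i)=\ell$ and $\sum_ig(i)^2=(2\ell^2+1)/(3\ell)$. Hence $x_t^1\in\mathcal H_1$ and $1/\ell\le\kappa_0^2\le2/\ell$. Also $\|v_t^1\|^2=2\kappa_0^2/\ell$, which gives (S12). Write
$$\beta=x_t^1(\sigma(t))=\kappa_0(1-\ell/d),$$
and note that $\beta^2\ge1/(2\ell)$.

Given level $n$ and a number $\kappa>0$, define
$$
x_t^{n+1}(\sigma(t+i))=g(i)\times
\begin{cases}
\kappa x_{t+i}^n+\kappa^{-1}v_{t+i}^n,&0<i<\ell,\\
\kappa x_{t+i}^n,&-\ell<i\le0,
\end{cases}
$$
$$
v_t^{n+1}(\sigma(t+i))=\frac1\ell\times
\begin{cases}
\kappa x_{t+i}^n+\kappa^{-1}v_{t+i}^n,&0\le i<\ell,\\
-\kappa x_{t+i}^n,&-\ell\le i<0,
\end{cases}
$$
with all other entries zero. Let $[v]_j$ denote the tuple with $v$ in entry $j$ and zeros elsewhere. Entrywise subtraction gives
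$$x_t^{n+1}(\sigma(t))=\kappa x_t^n,\qquad x_t^{n+1}-x_{t-1}^{n+1}=v_t^{n+1}-\kappa^{-1}[v_t^n]_{\sigma(t)}. \tag{S13}$$

To choose $\kappa$, let $B_1=\kappa^2M_n$ and $B_2=\|\kappa x_t^n+\kappa^{-1}v_t^n\|^2$. Then
$$\|x_t^{n+1}\|^2=B_1\sum_{i=0}^{\ell-1}g(i)^2+B_2\sum_{i=1}^{\ell-1}g(i)^2,\qquad\|v_t^{n+1}\|^2=\frac{B_1+B_2}{\ell}.$$
Both sums lie between $\ell/4$ and $\ell/2$. In particular, $\|v_t^{n+1}\|^2\le4\|x_t^{n+1}\|^2/\ell^2$.

If $\kappa^2\ge2/\ell$, then (S12) gives $B_2\le4B_1$, so that
$$\ell B_1/4\le\|x_t^{n+1}\|^2\le5\ell B_1/2 .$$
At $\kappa^2=2/\ell$, the right side equals $5M_n\le M_{n+1}$. By continuity there is a value $\kappa=\kappa_n$, the same for all $t$ and $\sigma$, at which $\|x_t^{n+1}\|^2=M_{n+1}$. It satisfies
$$\kappa_n^2\ge\frac2\ell,\qquad\frac{2M_{n+1}}{5\ell M_n}\le\kappa_n^2\le\frac{4M_{n+1}}{\ell M_n}. \tag{S14}$$
This completes the construction.

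By (S12) and (S14), $\|v_t^n\|^2\le4\varepsilon$ for $n\le K$, and $\kappa_n^{-2}\|v_t^n\|^2\le10\varepsilon$ for $n<K$. The path $Z_t=(x_t^1,\dots,x_t^K)$ therefore has constant norm and satisfies
$$\|Z_t\|^2\le2M_K\le2d\varepsilon,\qquad\|Z_t-Z_{t-1}\|^2\le28K\varepsilon. \tag{S15}$$

*Step 2: the subspaces.* For each listed order $\tau$, take its vector $x_t^K$ at the position $t=\tau^{-1}(j)$. Let $W_j\subset\mathcal H_K$ be the span of these vectors. Define
$$V_j=\big\{x\in\mathcal H:\ x^1(j)=\beta,\ \ x^{n+1}(j)=\kappa_nx^n\ \ (1\le n<K),\ \ x^K\in W_j\big\}.$$
For every listed order $\sigma$, (S13) gives $Z_t\in V_{\sigma(t)}$. Since the entries of $x^1$ sum to zero, every $x\in\mathcal H$ satisfies
$$\sum_j\operatorname{dist}(x,V_j)^2\ge\sum_j(x^1(j)-\beta)^2\ge d\beta^2\ge\frac d{2\ell}. \tag{S16}$$

Fix $\sigma$ and $t$, and put $j=\sigma(t)$. Regard each $\mathcal H_n$ as a subspace of $\mathcal H$. By (S13),
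$$Z_t-Z_{t-1}=\sum_{n<K}\big(v_t^n-\kappa_n^{-1}[v_t^n]_j\big)+v_t^K .$$
Each term of the sum is orthogonal to every point $x$ of $V_j$, because $x^{n+1}(j)=\kappa_nx^n$. Let $w_t$ be the orthogonal projection of $v_t^K$ onto $W_j$. Then
$$a_t=Z_t-Z_{t-1}-w_t$$
is normal to $V_j$. Moreover, since $Z_t\in V_j$ and $\|Z_t\|=\|Z_{t-1}\|$,
$$\langle v_t^K,x_t^K\rangle=\langle Z_t-Z_{t-1},Z_t\rangle=\tfrac12\|Z_t-Z_{t-1}\|^2\in[0,14K\varepsilon]. \tag{S17}$$

*Step 3: different orders are nearly orthogonal.* Normalize by setting
$$\hat x_t^n=\frac{x_t^n}{\sqrt{M_n}},\qquad\hat v_t^n=\frac{\ell v_t^n}{2\sqrt{M_n}} .$$
Let $\theta_n$ be the largest absolute inner product between two such vectors belonging to different listed orders, at any two positions. Take $\theta_n=0$ if the list has only one order. By (S12), $\theta_1\le1$.

The nonzero entries of $\hat x_t^{n+1}$ and $\hat v_t^{n+1}$ lie in one window. Each such entry has the form $\lambda\hat x_r^n+\lambda'\hat v_r^n$, where, by (S14),
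$$|\lambda|+|\lambda'|\le\Big(\kappa_n+\frac2{\kappa_n\ell}\Big)\sqrt{\frac{M_n}{M_{n+1}}}\le\frac4{\sqrt\ell}.$$
Separation and $\ell\ge\sqrt d/2$ therefore imply
$$\theta_{n+1}\le\frac{16}\ell\cdot\frac{d^{1/6}}{32}\,\theta_n\le d^{-1/3}\theta_n .$$
Thus $\theta_K\le d^{-\alpha-1/3}$. If the list has $p\le d^\alpha$ entries, then $p\theta_K\le1/2$ and $p\theta_K^2\le1/d$.

The $p$ unit vectors $\hat x^K$ that span $W_j$ consequently have a Gram matrix with smallest eigenvalue at least $1/2$. The inner product of $v_t^K$ with the one belonging to $\sigma$ is at most $14K\sqrt\varepsilon/\ell$ in absolute value, by (S17). Its inner product with each of the others is at most $2\sqrt\varepsilon\,\theta_K$ in absolute value. Hence
$$\|w_t\|^2\le2\varepsilon\Big(\frac{196K^2}{\ell^2}+4p\theta_K^2\Big)\le\frac{1600K^2\varepsilon}d. \tag{S18}$$

*Step 4: conclusion.* Set $Y_0=0$ and $Y_t=Z_t$ for $1\le t\le d$, and add $Z_0$ to $w_1$ to account for the start at zero. By (S15) and (S18), the hypothesis of Lemma 1 holds with $L=CK^2d\varepsilon$. By (S16), we may take $\Delta=d/(2\ell)$. Since $\varepsilon=1/(S\ell)$,
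$$\frac{\Delta}{2L}=\frac{S}{4CK^2},$$
as required. ∎

### S.5 Proofs of Theorems 2 and 5

That a random list supports an exactly $k$-wise uniform distribution is due to Alon and Lovett (2013). We need control of the weights, so we include a proof.

**Lemma 2.** *Let $1\le k\le d$, and let $\mu$ be the empirical distribution of $p\ge d^{4k+1}$ independent uniform orders. With probability at least $1-8/d$, there is a $k$-wise uniform distribution $\nu$ with $\nu\le2\mu$.*

*Proof.* Consider the span of the indicators of the events
$$\{\sigma(t_1)=j_1,\dots,\sigma(t_k)=j_k\}.$$
It contains the constants and has dimension $N\le d^{2k}$. Let $\phi=(\phi_1,\dots,\phi_N)^T$ be an orthonormal basis under the uniform distribution, with $\phi_1=1$. The span is invariant under relabeling the components, and relabeling acts transitively on orders. Hence $\|\phi(\sigma)\|^2=N$ for every $\sigma$.

Put $H=p^{-1}\sum_a\phi(\sigma_a)\phi(\sigma_a)^T$, and let $e_1$ be the first unit vector. Independence gives
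$$E\|H-I\|_F^2\le N^2/p,\qquad E\|(H-I)e_1\|^2\le N/p .$$
By Markov's inequality, outside an event of probability at most $8N^2/p\le8/d$,
$$\|H-I\|_F\le\tfrac12,\qquad\|(H-I)e_1\|\le\frac1{2\sqrt N}.$$
In that case $\|(H^{-1}-I)e_1\|\le N^{-1/2}$, so the numbers $\omega_a=\phi(\sigma_a)^TH^{-1}e_1$ lie in $[0,2]$. They satisfy $p^{-1}\sum_a\omega_a\phi(\sigma_a)=e_1$, which is the uniform mean of $\phi$. Take $\nu=p^{-1}\sum_a\omega_a\delta_{\sigma_a}$. ∎

*Proof of Theorem 5.* Put $m=\lceil d^{1/6}/32\rceil$. Two specified windows of independent uniform orders share at least $m$ components with probability at most
$$\binom{2\ell}m\Big(\frac{2\ell}d\Big)^m\le\frac{4^m}{m!}.$$
The list therefore fails to be separated with probability at most $d^{2\alpha+2}4^m/m!$. This is at most $1/d$ for large $d$, uniformly over $\alpha\le\log d$. Theorem 4 gives the lower bound for every distribution supported on the list.

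For the upper bound, apply Lemma 2 with $k=\lfloor(\alpha-1)/4\rfloor\ge\alpha/4-1$. Write $\mu=(\nu+\nu')/2$, where $\nu'$ is a probability distribution. Then $\|P_\mu\|\le(\|P_\nu\|+1)/2$, so $R(\mu)\le2R(\nu)$. Theorem 1 completes the proof. ∎

*Proof of Theorem 2.* If $d$ is below an absolute constant, or if $k\ge\log_2\log_2d$, take $\mu$ uniform, use independent normal components, and decrease $c$ if necessary.

Otherwise put $\alpha=4k+1$, which is at most $\log d$. By Lemma 2 and the preceding proof, there is a separated list of $d^\alpha$ orders that supports a $k$-wise uniform distribution $\nu$. The distribution $\bar\nu$ is also $k$-wise uniform and is invariant under reversal. The proof of Theorem 4, through Lemma 1, gives the stated bound for $\bar\nu$. ∎

Corollaries 1 and 2 follow by substituting the stated values of $k$ and $\alpha$.
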